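\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\recc}{0^{\infty}}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
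\newcommand{\haus}[2]{d_{\mathsf{H}}(#1,#2)}
\newcommand{\mgeq}{\succcurlyeq}

\begin{document}

\title{A short proof of correctness and finiteness for the polyhedral
  approximation of recession cones of spectrahedral shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A set described by a linear matrix inequality with auxiliary variables
  is known as a spectrahedral shadow. Dörfler and Löhne gave an algorithm
  that encloses the recession cone of such a set between two polyhedral
  cones with a prescribed error, and showed that it is correct and finite.
  We give a simpler proof, for the same algorithm and under the same
  assumptions. The original proof estimates the depth of the cuts. We
  replace this estimate by a property of nested convex sets that does not
  depend on how they were produced. The same property proves the
  finiteness of the companion algorithm for spectrahedra, without the
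  convergence theorems on which it previously relied.
\end{abstract}

\section{Introduction}
Many methods of convex optimization replace a convex set by a polyhedron
and improve the polyhedron by successive cuts. The classical instances are
due to Cheney and Goldstein \cite{CG59}, Kelley \cite{Kel60} and Veinott
\cite{Vei67}, and a general theory is due to Eaves and Zangwill
\cite{EZ71}. Kamenev \cite{Kam92} studies schemes of this kind for the
approximation of a whole convex body. Convergence is usually proved by
showing that a cut removes a ball around the current trial point. In a
bounded region, this can happen only finitely often with a fixed radius.

For an unbounded set, the recession cone has to be approximated as well.
Dörfler and Löhne \cite{DL22} give two algorithms for this task, one for
spectrahedra and one for spectrahedral shadows. Their main result
\cite[Theorem 4.4]{DL22} states that the second is correct and finite. Its
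proof follows the pattern above: a dual solution yields a supporting
hyperplane, and a chain of inequalities bounds the distance from the
current vertex to this hyperplane from below. For the first algorithm
\cite[Theorem 3.8]{DL22}, finiteness is deduced from convergence theorems
of Kamenev \cite{Kam93,Kam94} and Ciripoi \cite{Cir19}.

We know of no other proof of the main result. It is quoted in \cite{DL23}
to approximate the shadows themselves. Wagner, Ulus, Rudloff,
Kov\'a\v{c}ov\'a and Hey independently developed a related method for
vector optimization, and they refer to the same proof for the termination
of a modified version \cite[Remark 5.4]{WUR23}.

This article shows that the cuts need not be measured. By convexity alone,
every direction tested by the algorithm is the center of a ball of fixed
radius that lies \emph{inside} the outer approximation from which the
direction was computed. We use this ball in place of one that lies
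\emph{outside} the next approximation. Termination then follows from
Proposition \ref{prop:nested}, a statement about nested convex sets in
which no hyperplane occurs.

The ingredients are classical. The ball comes from the line segment
principle \cite[Theorem 6.1]{Roc70}, and trial points that are centers of
inscribed balls underlie the central cutting plane method of Elzinga and
Moore \cite{EM75}. Proposition \ref{prop:nested} is an elementary form of
the convergence of monotone sequences of convex bodies, cf.\
\cite[Section 1.8]{Sch14}. Our contribution is the observation that it
already accounts for the finiteness of both algorithms. The correctness
arguments are condensed from those in \cite{DL22}. No result of that paper
is assumed.

Section \ref{sec:prelim} fixes the notation and states the textbook facts
we use. Section \ref{sec:shadow} contains the proof of the main theorem.
Section \ref{sec:spec} treats the algorithm for spectrahedra. An example
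on the role of the interior direction closes the article.

\section{Preliminaries}\label{sec:prelim}
We write $\conv$, $\cone$ and $\interior$ for the convex hull, the convex
conical hull and the interior. The Euclidean norm is $\norm{\cdot}$, its
closed unit ball is $B$, and the associated Hausdorff distance is
$d_{\mathsf{H}}$. We put $Q=[-1,1]^n$ and
$H^-(w,\gamma)=\set{x\in\R^n \mid w\T x\leq\gamma}$. The standard unit
vectors are $e_1,\dots,e_n$ and their sum is $e$. The \textit{recession
cone} of a nonempty closed convex set $S\subseteq\R^n$ is
$\recc S=\set{d \mid S+d\subseteq S}$. It is a closed convex cone, and it
contains $d$ as soon as $S$ contains one ray with direction $d$, see
\cite[Theorems 8.1--8.3]{Roc70}.

For real symmetric matrices, $X\cdot Y=\tr(XY)$, and $X\mgeq0$ and
$X\succ0$ mean that $X$ is positive semidefinite and positive definite,
respectively. Let $\A(x)=\sum_{i=1}^n x_iA_i$ and
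$\B(y)=\sum_{j=1}^m y_jB_j$, where $A_i$, $B_j$ and $A$ are symmetric
matrices of one size. These data define the \textit{spectrahedral shadow}
\begin{equation}\label{eq:S}
  S=\set{x\in\R^n \mid \exists y\in\R^m\colon \A(x)+\B(y)+A\mgeq0},
\end{equation}
which is a convex set. For $m=0$ it is a \textit{spectrahedron}. We call
$c\in\R^n$ \textit{strictly feasible} if $\A(c)+\B(y)+A\succ0$ for some
$y$.

We use \textit{strong duality} in the following form, see
\cite[Section 5.9.1]{BV04}. If
$\sup\set{b\T z \mid F_0+\sum_i z_iF_i\mgeq0}$ is finite and
$F_0+\sum_i z_iF_i\succ0$ for some $z$, then this supremum equals
\[
  \min\set{F_0\cdot U \mid U\mgeq0,\ F_i\cdot U=-b_i \text{ for all } i},
\]
and the minimum is attained.

\begin{definition}[cf.\ \cite{DL22}]
  Let $K$ be a closed convex cone and $P$ a polyhedral cone with
  $\haus{P\cap B}{K\cap B}\leq\varepsilon$. Then $P$ is an \textit{inner
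  $\varepsilon$-approximation} of $K$ if $P\subseteq K$, and an
  \textit{outer} one if $K\subseteq P$.
\end{definition}

\begin{proposition}\label{prop:error}
  Let $\I\subseteq K\subseteq\Out$ be closed convex cones with $\I$ and
  $\Out$ polyhedral. If $\Out\cap B\subseteq\I+\varepsilon B$, then $\I$
  is an inner and $\Out$ an outer $\varepsilon$-approximation of $K$.
\end{proposition}
\begin{proof}
  The nearest point map onto a closed convex set is nonexpansive
  \cite[Theorem 1.2.1]{Sch14}. For $\I$ it fixes $0$, so it maps $B$ into
  $\I\cap B$. Hence every point of $\Out\cap B$ is within $\varepsilon$ of
  $\I\cap B$. The set $K\cap B$ lies between these two sets.
\end{proof}

\section{The approximation algorithm for recession cones of spectrahedral
  shadows}\label{sec:shadow}
We first prove the property of nested sets. Then we recall the subproblems
and the algorithm, and prove the main theorem. Part (ii) of the following
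proposition is needed only in Section \ref{sec:spec}.

\begin{proposition}\label{prop:nested}
  Let $X_1,X_2,\dots$ be convex subsets of a bounded set in $\R^n$ that
  all contain a ball $c+rB$ with $r>0$. Let $0<\lambda<1$ and
  $h(x)=(1-\lambda)x+\lambda c$.
  \begin{enumerate}[label=(\roman*)]
  \item If $X_1\supseteq X_2\supseteq\cdots$, then
    $h(X_j)\subseteq X_{j+1}$ for all large $j$.
  \item If $X_1\subseteq X_2\subseteq\cdots$, then
    $h(X_{j+1})\subseteq X_j$ for all large $j$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  By convexity,
  \[
    h(X_j)+\lambda rB=(1-\lambda)X_j+\lambda(c+rB)\subseteq X_j.
  \]
  In (i), choose $p_j\in h(X_j)\setminus X_{j+1}$ whenever this set is
  nonempty. For two such indices $i<j$, the ball $p_j+\lambda rB$ lies in
  $X_j\subseteq X_{i+1}$ and therefore misses $p_i$. So the chosen points
  are more than $\lambda r$ apart. As they lie in a bounded set, there are
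  only finitely many.

  In (ii), choose $p_j\in h(X_{j+1})\setminus X_j$ instead. For $i<j$, the
  ball $p_i+\lambda rB$ lies in $X_{i+1}\subseteq X_j$ and misses $p_j$,
  with the same conclusion.
\end{proof}

Let $S$ be given by \eqref{eq:S}. For a point $c$ and a direction
$d\neq0$, the algorithm considers the problem
\begin{equation}\tag{$\mathrm{P}(S,c,d)$}
  \max\; t \quad\text{s.t.}\quad \A(c+td)+\B(y)+A\mgeq0
\end{equation}
in the variables $(t,y)$, and its dual
\begin{equation}\tag{$\mathrm{D}(S,c,d)$}
  \begin{aligned}
    \min\;(\A(c)+A)\cdot U \quad\text{s.t.}\quad
    & A_i\cdot U=-w_i, \quad i=1,\dots,n,\\
    & B_j\cdot U=0, \quad j=1,\dots,m,\\
    & w\T d=1,\quad U\mgeq0.
  \end{aligned}
\end{equation}

\begin{proposition}\label{prop:cut}
  Let $S$ be closed and $c$ strictly feasible. If $\mathrm{P}(S,c,d)$ is
  unbounded, then $d\in\recc S$. Otherwise $\mathrm{D}(S,c,d)$ has a
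  solution, and for each of its feasible points $(U,w)$ the halfspace
  $H^-(w,0)$ contains $\recc S$ but not $d$.
\end{proposition}
\begin{proof}
  In the first case $S$ contains the ray from $c$ with direction $d$. In
  the second, strong duality provides a solution. For feasible $(U,w)$ and
  all $x$, $y$,
  \begin{equation}\label{eq:identity}
    (\A(x)+\B(y)+A)\cdot U=A\cdot U-w\T x.
  \end{equation}
  Thus $w\T x\leq A\cdot U$ on $S$. A linear function that is bounded
  above on $S$ is nonpositive on $\recc S$. On the other hand, $w\T d=1$.
\end{proof}

The assumptions are those of \cite{DL22}:
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $S$ is a closed proper subset of $\R^n$.
\item\label{S2} A strictly feasible point $\bar{x}$ is given.
\item\label{S3} A direction $\bar{d}\in\interior\recc S$ with
  $\norm{\bar{d}}\leq1$ is given.
\end{enumerate}
Fix $\varepsilon>0$. For $v\in\R^n$ and integers $k\geq0$ put
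\[
  d_v^k=(1-2^{-k})v+2^{-k}\bar{d},\qquad
  k(v)=\min\set{k\geq0 \mid 2^{-k}\norm{v-\bar{d}}\leq\varepsilon}.
\]
Thus $d_v^0=\bar{d}$, and $d_v^{k(v)}$ is within $\varepsilon$ of $v$.
Algorithm \ref{alg:S} is \cite[Algorithm 2]{DL22} in this notation. There
the loop bound is written as
$\lceil\log_2(\lVert v-\bar{d}\rVert/\varepsilon)\rceil$ and $w$ is
normalized, which gives the same loops and the same halfspaces. One
execution of the main loop is called a \textit{pass}.

\SetAlgoRefName{S}
\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{Dörfler and Löhne's algorithm for $\recc S$}\label{alg:S}
  \KwData{$\A$, $\B$, $A$, $\bar{x}$, $\bar{d}$, $\varepsilon$}
  \KwResult{cones $\I$ and $\Out$}
  $(U,w)\leftarrow$ a solution of
  $\mathrm{D}(S,\bar{x},-\bar{d})$\;
  $\I\leftarrow\cone\set{\bar{d}}$,\quad $\Out\leftarrow H^-(w,0)$\;
  \Repeat{no direction was rejected in this pass}{
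    $V\leftarrow$ the set of nonzero vertices of $\Out\cap Q$\;
    \For{$v\in V$}{
      \For{$k=1$ \KwTo $k(v)$}{
        \uIf{$d_v^k\in\I$}{continue\;}
        \uElseIf{$\mathrm{P}(S,\bar{x},d_v^k)$ is unbounded}{
          $\I\leftarrow\cone(\I\cup\set{d_v^k})$\;
        }
        \Else{
          $(U,w)\leftarrow$ a solution of $\mathrm{D}(S,\bar{x},d_v^k)$\;
          $\Out\leftarrow\Out\cap H^-(w,0)$ \tcp*{$d_v^k$ is rejected}
          break\;
        }
      }
    }
  }
\end{algorithm}

\begin{theorem}[{\cite[Theorem 4.4]{DL22}}]\label{thm:S}
  Under Assumptions \ref{S1}--\ref{S3}, Algorithm \ref{alg:S} stops after
  finitely many steps. At that point $\I$ is an inner and $\Out$ an outer
  $\varepsilon$-approximation of $\recc S$.
\end{theorem}
\begin{proof}
  Write $K=\recc S$. We have $-\bar{d}\notin K$, since otherwise
  $0=\bar{d}+(-\bar{d})\in\interior K$ and $S=\R^n$. By Proposition
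  \ref{prop:cut}, all required dual solutions exist, $\I$ and $\Out$ are
  always polyhedral cones with $\I\subseteq K\subseteq\Out$, and a
  rejected direction lies outside $\Out$ from then on. Each pass consists
  of finitely many steps.

  Suppose there are infinitely many passes, and let $\Out_j$ be the outer
  cone at the start of pass $j$. Choose $R$ with $Q\subseteq\bar{d}+RB$
  and an integer $N\geq1$ with $2^{-N}R\leq\varepsilon$, so that
  $k(v)\leq N$ on $Q$. The sets $X_j=\Out_j\cap(\bar{d}+RB)$ decrease, and
  by \ref{S3} they contain a common ball around $\bar{d}$. Proposition
  \ref{prop:nested}(i) with $c=\bar{d}$ and $\lambda=2^{-N}$ gives an
  index $j$ with $h(X_j)\subseteq\Out_{j+1}$. Every direction $d_v^k$ of
  pass $j$ lies on the segment from $\bar{d}$ to $d_v^N=h(v)$, and hence
  in $\Out_{j+1}$. So pass $j$ rejects nothing and is the last one, a
  contradiction.

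  After the last pass, $d_v^{k(v)}\in\I$ for every $v\in V$, because
  nothing was rejected and $d_v^0=\bar{d}\in\I$. The convex set
  $\I+\varepsilon B$ therefore contains $V\cup\set{0}$, hence the polytope
  $\Out\cap Q$, hence $\Out\cap B$. Proposition \ref{prop:error} completes
  the proof.
\end{proof}

Like the proof in \cite{DL22}, this one rests on the fact that a bounded
set holds only finitely many uniformly separated points. The difference is
the source of the separation. It now comes from the one inclusion
$h(X_j)+\lambda rB\subseteq X_j$, so the distances of $\bar{d}$ and $v$
from the cutting hyperplane are never estimated. The existence of primal
solutions and the supporting property of the hyperplanes
\cite[Proposition 3.7, Corollary 4.3]{DL22} are not needed either. Of a
cut we use only that it keeps $\recc S$ and excludes the rejected
direction.

\begin{remark}
  The argument remains quantitative. Take $R=\sqrt{n}+1$ and $0<r\leq R$
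  with $\bar{d}+rB\subseteq\recc S$. Every pass except the last contributes
  a point $p_j$ in the proof of Proposition \ref{prop:nested}(i). The balls
  $p_j+2^{-N-1}rB$ are disjoint and lie in $\bar{d}+RB$. Comparing volumes
  shows that there are at most $1+(2^{N+1}R/r)^n$ passes.
\end{remark}

\section{The approximation algorithm for recession cones of
  spectrahedra}\label{sec:spec}
We now apply Proposition \ref{prop:nested} to the other algorithm of
\cite{DL22}. Let $C=\set{x\in\R^n \mid \A(x)+A\mgeq0}$. The assumptions
are:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\recc C$ contains no line.
\item\label{C2} A point $\bar{x}$ with $\A(\bar{x})\succ0$ is given.
\end{enumerate}
Large multiples of $\bar{x}$ lie in $C$, so $C\neq\emptyset$. Dividing
$\A(x+td)+A\mgeq0$ by $t\to\infty$ shows that
$\recc C=\set{d \mid \A(d)\mgeq0}$. For nonzero $d\in\recc C$ we have
$\A(d)\neq0$ by \ref{C1}, and so $\tr\A(d)>0$. Let $u$ be the unit vector
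with direction $(\tr A_1,\dots,\tr A_n)\T$. Then $u\T d>0$ for all nonzero
$d\in\recc C$. Consequently,
\[
  M=\set{x \mid \A(x)\mgeq0,\ 1+\varepsilon\leq u\T x\leq1+2\varepsilon}
\]
is compact and $\cone M=\recc C$. We write its three constraints as one
block diagonal matrix inequality with constant term $A_M$. The point
\[
  c=\frac{2+3\varepsilon}{2u\T\bar{x}}\,\bar{x}
\]
is strictly feasible for it. So for $d\neq0$ the problem
$\mathrm{P}(M,c,d)$ has a positive optimal value $t(d)$, which is attained.

Algorithm \ref{alg:C} is \cite[Algorithm 1]{DL22}. As intended there, the
first outer approximation is the intersection of the $n+1$ initial
halfspaces, and the offset of a cut is formed with the constant term of
$M$. Each for loop runs over the finite list available when it is entered.

\SetAlgoRefName{C}
\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{Dörfler and Löhne's algorithm for $\recc C$}\label{alg:C}
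  \KwData{$M$, $c$, $\varepsilon$}
  \KwResult{$\cone\I$ and $\cone\Out$}
  $Z\leftarrow\set{-e,e_1,\dots,e_n}$,\quad $\kappa\leftarrow+\infty$\;
  $\Out\leftarrow\bigcap_{z\in Z}H^-(z,\max_{x\in M}z\T x)$\;
  $\I\leftarrow\conv\set{c+t(z)z \mid z\in Z}$\;
  \While{$\kappa>\varepsilon$}{
    $\kappa\leftarrow\haus{\Out}{\I}$\;
    \For{each vertex $v$ of $\Out$}{
      $(U,w)\leftarrow$ a solution of $\mathrm{D}(M,c,v-c)$\;
      $\Out\leftarrow\Out\cap H^-(w,A_M\cdot U)$\;
    }
    \For{each defining halfspace $H^-(w,\gamma)$ of $\I$}{
      $x^*\leftarrow$ a maximizer of $w\T x$ over $M$\;
      $\I\leftarrow\conv(\I\cup\set{x^*})$\;
    }
  }
\end{algorithm}

\begin{theorem}[{\cite[Theorem 3.8]{DL22}}]
  Under Assumptions \ref{C1} and \ref{C2}, Algorithm \ref{alg:C} stops
  after finitely many steps. At that point $\cone\I$ is an inner and
  $\cone\Out$ an outer $\varepsilon$-approximation of $\recc C$.
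\end{theorem}
\begin{proof}
  Let $\Out_j$ and $\I_j$ be the sets at the start of pass $j$. Since
  $\cone Z=\R^n$, the set $\Out_1$ lies in some ball $c+RB$, and
  $c\in\interior\I_1$. The dual solutions exist by strong duality, and the
  cuts contain $M$ by \eqref{eq:identity}. So $\I$ and $\Out$ are always
  polytopes with $\I\subseteq M\subseteq\Out$.

  Suppose there are infinitely many passes. Choose $\lambda\in(0,1)$ with
  $2\lambda R\leq\varepsilon$. Proposition \ref{prop:nested} gives an index
  $j$ with $h(\Out_j)\subseteq\Out_{j+1}$ and $h(\I_{j+1})\subseteq\I_j$.
  We claim that
  \begin{equation}\label{eq:sandwich}
    h(\Out_j)\subseteq M \quad\text{and}\quad h(M)\subseteq\I_j.
  \end{equation}
  For a vertex $v$ of $\Out_j$, strong duality and \eqref{eq:identity} give
  $t(v-c)=A_M\cdot U-w\T c$, so its cut reads $w\T(x-c)\leq t(v-c)$. The
  point $h(v)=c+(1-\lambda)(v-c)$ survives this cut and $w\T(v-c)=1$. Hence
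  $1-\lambda\leq t(v-c)$, that is, $h(v)\in M$. This proves the first
  inclusion. For a defining halfspace $H^-(w,\gamma)$ of $\I_j$, the
  maximizer $x^*$ lies in $\I_{j+1}$. Hence
  $w\T h(x)\leq w\T h(x^*)\leq\gamma$ for all $x\in M$, which proves the
  second. Since $h$ moves the points of $\Out_1$ by at most $\lambda R$,
  \eqref{eq:sandwich} yields $\haus{\Out_j}{\I_j}\leq\varepsilon$. So pass
  $j$ is the last one, a contradiction.

  On termination $\Out\subseteq\I+\varepsilon B$, because this holds at the
  start of the last pass and the updates preserve it. Points of $\I$ have
  norm at least $1+\varepsilon$, so points of $\Out$ have norm at least $1$.
  Every point of $(\cone\Out)\cap B$ is therefore of the form $\mu x$ with
  $x\in\Out$ and $0\leq\mu\leq1$, and lies in $\cone\I+\varepsilon B$. Now
  apply Proposition \ref{prop:error} to
  $\cone\I\subseteq\recc C\subseteq\cone\Out$.
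\end{proof}

\section{An example}
The finiteness in Theorem \ref{thm:S} was derived from a ball around
$\bar{d}$ inside the recession cone. The following example shows that a
ball elsewhere in the cone does not suffice.

\begin{example}
  Let
  \[
    S=\set{x\in\R^2 \;\middle|\; \exists y\in\R\colon y\geq x_1,\
      \begin{pmatrix} x_2 & y\\ y & 1\end{pmatrix}\mgeq0}.
  \]
  This is the epigraph of $t\mapsto\max\set{t,0}^2$, and $\recc S$ is the
  quadrant $\set{x \mid x_1\leq0\leq x_2}$. Assumptions \ref{S1} and
  \ref{S2} hold with $\bar{x}=(-1,1)\T$. Run Algorithm \ref{alg:S} with
  $\varepsilon=\frac12$ and the boundary direction
  $\bar{d}=(0,\frac12)\T$. As $-\bar{d}\notin\recc S$, all steps can be
  executed, and $\I\subseteq\recc S$ throughout.

  The normal $w$ of any cut is nonzero, and $w\T x$ is bounded above on $S$
  by \eqref{eq:identity}. Since $(t,t^2)\T\in S$ for all real $t$, this
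  forces $w_2<0$. Thus $(0,1)\T$ is always an interior point of $\Out$, and
  the upper edge of $\Out\cap Q$ ends in a vertex $v=(s,1)\T$ with $s>0$.
  For this vertex $k(v)\geq1$ and
  $d_v^1=(\frac{s}{2},\frac34)\T\notin\recc S$. So every pass rejects a
  direction, and the algorithm never stops.
\end{example}

\end{document}
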